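# Regularity of Beckmann's Optimal Transport by the Method of Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gottschalk and Riedlinger showed that the optimal flux in Beckmann's quadratic transport problem is of class $C^{k+1,\alpha}$ when the densities are of class $C^{k,\alpha}$ and the boundary is of class $C^{k+2,\alpha}$. Their proof quotes the Schauder theory of the Neumann problem. We give a short proof that quotes no elliptic regularity theorem. Green's formula is evaluated at an interior point and at its mirror image in the nearest tangent plane. Adding the two identities gains one derivative, and the same computation works at every order, starting from bounded weak solutions. For densities depending on parameters, we deduce joint Hölder regularity of the flux without loss of derivatives and without convexity of the domain.

**Key words.** Beckmann's problem, Neumann problem, Schauder estimates, method of images, parametric transport.

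**MSC codes.** 49Q20, 35B65, 35J25.

## 1. Introduction

Flow-based generative models move one probability distribution to another along a learned vector field. How well a neural network can approximate such a field depends on its Hölder regularity [3]. Beckmann's problem [16, Chapter 4] with quadratic cost supplies a natural field: one takes the flux of least $L^2$ norm between the two densities and divides it by their linear interpolation.

Gottschalk and Riedlinger [8, Theorem 3.4] proved that, for $C^{k,\alpha}$ densities on a bounded $C^{k+2,\alpha}$ domain, the optimal flux is unique and is the gradient of a $C^{k+2,\alpha}$ potential, with a linear estimate. Their results on flows and parameters build on this theorem and the estimate behind it. The potential solves a Neumann problem, and all the difficulty lies in two quoted results: Nardi's existence theorem [15] and the higher order estimates of Agmon, Douglis and Nirenberg [2].

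Nardi's theorem rests in turn on the theory of oblique derivative problems [7, Section 6.7]. Written out, this route proves a half-space estimate, flattens the boundary, freezes the coefficients and absorbs the errors by interpolation. It then obtains existence from the method of continuity and the Fredholm alternative, and treats higher orders separately.

The methods of Campanato [4], Trudinger [20] and Simon [17] shorten the basic estimate; see the accounts [13, 21]. On a curved domain they are normally applied to a flattened equation with variable coefficients, and a further argument supplies existence or higher regularity. Polynomial approximation in the style of [6] can avoid flattening, at the cost of a compactness argument and an iteration over scales. Layer potentials [9] require jump relations, mapping properties of boundary integral operators and Fredholm theory.

Here we prove the full theorem with none of these devices. After subtracting a Newtonian potential from the weak solution, we are left with a bounded harmonic function. In Green's formula, its unknown boundary values appear against a kernel that is one order more singular than the kernel of its known normal derivative. Adding the formula for the mirror point cancels this extra order. Hence the harmonic function is one derivative smoother than we knew it to be, for as long as the data allow. This single step, Proposition 3.6, is the only boundary regularity argument in the paper.

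The ingredients are classical. The closest precedents are the works of Kellogg [12] and Widman [22] on the Dirichlet problem. From that line of work we take the ideas of comparing with an explicit kernel for a tangent model domain, subtracting harmonic polynomials, and bounding the growth of derivatives near the boundary. We also use Stampacchia's truncation argument [18] and a lemma of Hardy and Littlewood [10], both proved below. Our contribution is to arrange these ideas into one induction for the Neumann problem, which leads from the weak solution to every order of regularity. We do not know an earlier source for this arrangement. The resulting Schauder estimate is, of course, not new.

Section 2 recalls how vector fields transport densities. Section 3 contains the proof of the main theorem, Theorem 3.8, and its consequence for flows. Section 4 treats parameters, and Section 5 concludes.

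**Notation.** Fix $k\in\mathbb N_0$, $\alpha\in(0,1)$ and a bounded connected open set $\Omega\subset\mathbb R^d$ with $C^{k+2,\alpha}$ boundary and outer unit normal $\boldsymbol\eta$. We take $d\ge2$, since on an interval the flux is just a primitive of the data. We write $A\lesssim B$ if $A\le CB$ with $C=C(\Omega,d,k,\alpha)$, and $v_\Omega$ for the mean of $v$ over $\Omega$. Put
$$X_m=C^{m,\alpha}(\overline\Omega)\quad(m\ge0),\qquad X_{-1}=L^\infty(\Omega),$$
and define $X_m(\partial\Omega)$ in the same way. The radial fundamental solution of $\Delta$ is denoted by $\Gamma$. Its derivatives of order $n\ge1$ are homogeneous of degree $2-d-n$.

Besides traces, truncation and the divergence theorem in $H^1(\Omega)$, we use two textbook facts about function spaces.

* *Sobolev–Poincaré inequality* [1]. For some $r>2$, all $v\in H^1(\Omega)$ satisfy $\|v-v_\Omega\|_{L^r}\lesssim\|\nabla v\|_{L^2}$. In particular, $\|v\|_{L^r}\lesssim\|\nabla v\|_{L^2}$ if $v$ vanishes on at least half of $\Omega$.
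* *Extension* [19, Chapter VI]. A $C^{m,\alpha}$ function on the closure of a bounded Lipschitz domain has a $C^{m,\alpha}$ extension to the whole space, with comparable norm and support in a fixed ball. Functions in $X_{-1}$ are extended by zero.

## 2. Transport Maps and Flows

The flow of a vector field $\boldsymbol\xi$ is defined by $\frac{d}{dt}\boldsymbol\Phi_t=\boldsymbol\xi(t,\boldsymbol\Phi_t)$ and $\boldsymbol\Phi_0=\mathrm{id}$. The following standard lemma is the basis of Moser's method [14, 5]. It is needed only for the consequences of the main theorem.

**Lemma 2.1.** *Let $k\ge1$ and let $\boldsymbol\xi\in C^{k,\alpha}([0,1]\times\overline\Omega,\mathbb R^d)$ satisfy $\boldsymbol\xi\cdot\boldsymbol\eta=0$ on $\partial\Omega$. Then each $\boldsymbol\Phi_t$, $t\in[0,1]$, is a $C^{k,\alpha}$ diffeomorphism of $\overline\Omega$. If $\rho\in C^1([0,1]\times\overline\Omega)$ solves*
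$$\partial_t\rho+\nabla\cdot(\rho\boldsymbol\xi)=0,\tag{2.1}$$
*then $\boldsymbol\Phi_t$ pushes $\rho_0\,dx$ forward to $\rho_t\,dx$.*

*Proof.* Extend $\boldsymbol\xi$ with compact support. Its flow consists of $C^k$ diffeomorphisms of $\mathbb R^d$ [11, Chapter V]. By tangency and uniqueness of trajectories, the flow preserves $\partial\Omega$, and hence $\Omega$.

The $k$-th spatial derivatives of $\boldsymbol\Phi_t$ solve a linear differential equation in $t$. Its coefficients and inhomogeneity are bounded and $\alpha$-Hölder in $x$, uniformly in $t$. By Gronwall's inequality these derivatives are $\alpha$-Hölder too.

Finally, Liouville's formula and (2.1) show that $\rho_t(\boldsymbol\Phi_t)\det\nabla\boldsymbol\Phi_t$ is constant in $t$. A change of variables gives the last assertion. ∎

## 3. Beckmann's Problem

Let $\nu$ and $\mu$ be probability measures on $\Omega$ with densities $\rho_\nu$ and $\rho_\mu$, and put $f=\rho_\nu-\rho_\mu$. Beckmann's problem is to minimize
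$$J(\boldsymbol w)=\frac12\int_\Omega|\boldsymbol w|^2\,dx\tag{3.1}$$
subject to
$$\nabla\cdot\boldsymbol w=f\ \text{ in }\Omega,\qquad \boldsymbol w\cdot\boldsymbol\eta=0\ \text{ on }\partial\Omega.\tag{3.2}$$
We work under the assumptions of [8]. Connectedness is implicit there in the word "domain", and without it (3.2) need not be solvable.

**Assumptions 3.1.**

* A1) The domain $\Omega$ is bounded and has $C^{k+2,\alpha}$ boundary.
* A2) Both densities are bounded below by some $\kappa>0$.
* A3) Both densities belong to $C^{k,\alpha}(\overline\Omega)$.

### 3.1. Weak formulation

A gradient $\boldsymbol w=\nabla u$ satisfies (3.2) when $\Delta u=f$ and $\partial_\eta u=0$. For any $f\in L^\infty(\Omega)$, Poincaré's inequality and the Riesz representation theorem give a unique $u\in H^1(\Omega)$ with $u_\Omega=0$ and
$$\int_\Omega\nabla u\cdot\nabla\varphi\,dx=-\int_\Omega(f-f_\Omega)\varphi\,dx\qquad\text{for all }\varphi\in H^1(\Omega).\tag{3.3}$$
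We write $u=\mathcal Sf$. The operator $\mathcal S$ is linear. Stampacchia's argument [18] provides the start of our induction.

**Lemma 3.2 (Boundedness).** *We have $\|\mathcal Sf\|_{L^\infty}\lesssim\|f\|_{L^\infty}$.*

*Proof.* Assume $|f-f_\Omega|\le1$, and let $u$ be $\mathcal Sf$ minus a median of $\mathcal Sf$. For $t\ge0$ put
$$v=(u-t)_+,\qquad a(t)=|\{u>t\}|,\qquad I(t)=\int_\Omega v\,dx=\int_t^\infty a(s)\,ds .$$
Testing (3.3) with $v$ gives $\|\nabla v\|_{L^2}^2\le I$. Since $v$ vanishes on at least half of $\Omega$,
$$I\le a^{1-1/r}\|v\|_{L^r}\lesssim a^{1-1/r}I^{1/2}.$$
Thus $I^\lambda\lesssim a$ with $\lambda=r/(2r-2)<1$. It follows that $I(0)\lesssim1$. Since $I'=-a$ almost everywhere, it also follows that $I^{1-\lambda}$ decreases at least at a fixed positive rate while $I>0$. Hence $I(t)=0$ for some $t\lesssim1$, which means $u\le t$. Apply the same argument to $-u$ and subtract the mean. ∎

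### 3.2. Potential theory and the method of images

All our Hölder estimates come from the following lemma, which goes back to [10].

**Lemma 3.3 (Hardy–Littlewood).** *Let $D$ be $\Omega$ or a half-space of $\mathbb R^{d+1}$. If $v\in C^1(D)$ satisfies $|\nabla v|\le\operatorname{dist}(\cdot,\partial D)^{\alpha-1}$, then $|v(x)-v(y)|\lesssim|x-y|^\alpha$ on $D$.*

*Proof.* Let $s=|x-y|$ be small; in the half-space it may be arbitrary. There is a vector $e$ with $|e|\lesssim1$ such that, for $0\le t\le2s$, the points $x+te$ and $y+te$ lie in $D$ at distance at least $t$ from $\partial D$. Near the boundary, take a multiple of the upward direction of a local graph representation. Elsewhere take $e=0$.

The segment from $x+2se$ to $y+2se$ has distance at least $s$ from $\partial D$. Integrating along the three segments gives
$$|v(x)-v(y)|\lesssim\int_0^{2s}t^{\alpha-1}\,dt+s\cdot s^{\alpha-1}\lesssim s^\alpha .$$
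Any two points of $\Omega$ are joined by a bounded number of small steps. ∎

The next lemma is the classical estimate for the Newtonian potential. As in [19, 20], we treat a smoothing parameter as an extra variable.

**Lemma 3.4 (Newtonian potential).** *Let $-1\le j\le k$, and extend $f\in X_j$ to $\mathbb R^d$ as above. Then $N=\Gamma*f$ satisfies $\|N\|_{X_{j+2}}\lesssim\|f\|_{X_j}$.*

*Proof.* Derivatives commute with convolution, so only $j=-1$ and $j=0$ need proof. Let $\|f\|_{X_j}\le1$. Clearly $|N|\lesssim1$ on $\Omega$.

Let $\Gamma(z,t)$ be the value of $\Gamma$ at radius $(|z|^2+t^2)^{1/2}$, and put $U(\cdot,t)=\Gamma(\cdot,t)*f$ for $t>0$. Then $U$ is smooth, and $U(\cdot,t)\to N$ locally uniformly as $t\to0$. For $|\beta|=j+2$, the kernel $K=\nabla_{z,t}\nabla_z^\beta\Gamma(z,t)$ satisfies $|K|\lesssim(t+|z|)^{-d-j-1}$ by homogeneity.

If $j=-1$, then
$$|\nabla_{x,t}\nabla_x^\beta U(x,t)|\lesssim t^{\alpha-1}\int_{\operatorname{supp}f}|x-y|^{1-\alpha-d}\,dy\lesssim t^{\alpha-1}.$$
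If $j=0$, then $\int K(z,t)\,dz=0$, because $K$ is an integrable $z$-derivative of a function vanishing at infinity. Therefore
$$|\nabla_{x,t}\nabla_x^\beta U(x,t)|=\Big|\int K(z,t)\big(f(x-z)-f(x)\big)\,dz\Big|\lesssim\int_{\mathbb R^d}(t+|z|)^{\alpha-d-1}\,dz\lesssim t^{\alpha-1}.$$
In both cases Lemma 3.3 bounds the $\alpha$-Hölder seminorm of $\nabla_x^\beta U$ on $\{t>0\}$. Also $|\nabla_x^\beta U(\cdot,1)|\lesssim1$. Hence $\nabla_x^\beta U(\cdot,t)$ converges uniformly as $t\to0$. The limit is $\nabla^\beta N$, and its $C^{0,\alpha}$ norm is $\lesssim1$. ∎

We call $v\in H^1(\Omega)$ *harmonic with Neumann datum* $g\in L^\infty(\partial\Omega)$, and write $\partial_\eta v=g$, if
$$\int_\Omega\nabla v\cdot\nabla\varphi\,dx=\int_{\partial\Omega}g\varphi\,dS\qquad\text{for all }\varphi\in C^\infty(\mathbb R^d).\tag{3.4}$$
When $v\in C^1(\overline\Omega)$, this datum is the classical normal derivative. Indeed, every $v\in C^1(\overline\Omega)$ with bounded distributional Laplacian satisfies
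$$\int_\Omega(\nabla v\cdot\nabla\varphi+\varphi\,\Delta v)\,dx=\int_{\partial\Omega}\varphi\;\boldsymbol\eta\cdot\nabla v\,dS,\tag{3.5}$$
by the divergence theorem for mollifications of $v$ on inner parallel domains.

**Lemma 3.5 (Green's formula).** *If $v$ satisfies (3.4), then $v$ is smooth in $\Omega$ and*
$$\int_{\partial\Omega}\Big(v(y)\,\partial_{\eta(y)}\Gamma(z-y)-\Gamma(z-y)\,\partial_\eta v(y)\Big)\,dS(y)=\begin{cases}v(z),&z\in\Omega,\\0,&z\notin\overline\Omega.\end{cases}\tag{3.6}$$

*Proof.* The divergence theorem for $v\nabla\varphi$ and (3.4) give
$$\int_\Omega v\,\Delta\varphi\,dx=\int_{\partial\Omega}(v\,\partial_\eta\varphi-\varphi\,\partial_\eta v)\,dS.$$
Take $\varphi=\Gamma*\zeta$ with $\zeta\in C_c^\infty(\mathbb R^d\setminus\partial\Omega)$. Fubini's theorem yields (3.6) almost everywhere, and its left side is smooth off $\partial\Omega$. ∎

We come to the central step.

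**Proposition 3.6 (Gain of one derivative).** *Let $-1\le m\le k+1$, and let $h\in H^1(\Omega)\cap X_m$ be harmonic with Neumann datum $g\in X_m(\partial\Omega)$. Then $h\in X_{m+1}$ and*
$$\|h\|_{X_{m+1}}\lesssim\|h\|_{X_m}+\|g\|_{X_m(\partial\Omega)}.$$

*Proof.* Normalize the right side to be at most $1$. Then $g$ and the trace of $h$ are bounded by $1$. It suffices to show that
$$|\nabla^\beta h(x)|\lesssim\delta^{\alpha-1}\qquad\text{for }|\beta|=m+2,\quad x\in\Omega,\quad\delta=\operatorname{dist}(x,\partial\Omega).\tag{3.7}$$
Indeed, Lemma 3.3 then bounds the Hölder seminorms of the derivatives of order $m+1$, and (3.6) bounds their values at a fixed interior point.

Choose Euclidean coordinates $y=(y',y_d)$ whose origin is a boundary point nearest to $x$, with $x=\delta e_d$. There is a radius $r_0>0$, depending only on $\Omega$, such that $\Omega\cap B_{r_0}=\{y\in B_{r_0}:y_d>\gamma(y')\}$, where
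$$\gamma(0)=0,\qquad\nabla\gamma(0)=0,\qquad|\nabla\gamma|\le\tfrac12,\qquad\|\gamma\|_{C^{k+2,\alpha}}\lesssim1 .$$
If $\delta\ge r_0/2$, then (3.7) follows by differentiating (3.6). So let $\delta<r_0/2$.

On $\partial\Omega\cap B_{r_0}$ we have $|\boldsymbol\eta(y)+e_d|\lesssim|y|$ and $|y_d|\lesssim|y|^2$. Let $L_y$ be the segment from $(y',0)$ to $y$. By the mean value theorem, every $\varphi$ that is smooth near $L_y$ satisfies
$$|\partial_\eta\varphi(y)+\partial_d\varphi(y',0)|\lesssim|y|\,|\nabla\varphi(y)|+|y|^2\sup_{L_y}|\nabla^2\varphi|.\tag{3.8}$$

*Step 1: subtracting a polynomial.* We find a harmonic polynomial $P$ of degree at most $m+1$ such that $v=h-P$ satisfies
$$|v(y)|+|\partial_\eta v(y)|\lesssim(\delta+|y|)^{m+\alpha}\qquad\text{on }\partial\Omega.\tag{3.9}$$
For $m=-1$ take $P=0$, since the right side is then bounded below.

For $m\ge0$, let $T$ be the Taylor polynomial of $h$ of degree $m$ at $0$. It is harmonic, because its derivatives up to order $m$ agree with those of $h$ at $0$. The function
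$$G(y')=(g-\partial_\eta T)(y',\gamma(y'))$$
has $C^{m,\alpha}$ norm $\lesssim1$, since $\boldsymbol\eta$ is of class $C^{k+1,\alpha}$ and $m\le k+1$. Its Taylor polynomial $Q$ of degree $m$ at $0$ therefore satisfies $|G-Q|\lesssim|y'|^{m+\alpha}$.

The polynomial $Q$ is homogeneous of degree $m$. This is trivial for $m=0$. For $m\ge1$ it follows from $G=\boldsymbol\eta\cdot\nabla(h-T)=O(|y'|^{m-1+\alpha})$. The finite sum
$$R(y)=\sum_{i\ge0}(-1)^i\frac{y_d^{2i+1}}{(2i+1)!}\,\Delta^iQ(y')$$
is harmonic and homogeneous of degree $m+1$, and $\partial_dR(y',0)=Q(y')$. By (3.8), $|\partial_\eta R+Q|\lesssim|y|^{m+1}$ on $\partial\Omega\cap B_{r_0}$.

With $P=T-R$ we obtain
$$v=(h-T)+R,\qquad\partial_\eta v=(G-Q)+(Q+\partial_\eta R).$$
Each of the four terms is $O(|y|^{m+\alpha})$, which proves (3.9) in $B_{r_0}$. Outside $B_{r_0}$ it holds because the coefficients of $P$ are bounded.

*Step 2: adding the image.* Write $y^*=(y',-y_d)$. For $z$ near $x$, the point $z^*$ lies outside $\overline\Omega$. Add the identities (3.6) for $v$ at $z$ and at $z^*$, and apply $\nabla_z^\beta$ at $z=x$. Since $\Gamma(z^*-y)=\Gamma(z-y^*)$ and $\nabla^\beta P=0$, this gives
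$$\nabla^\beta h(x)=\int_{\partial\Omega}(v\,\partial_\eta\psi-\psi\,\partial_\eta v)\,dS,\qquad\psi(y)=(\nabla^\beta\Gamma)(x-y)+(\nabla^\beta\Gamma)(x-y^*).\tag{3.10}$$
We claim that both kernels obey the same bound:
$$|\psi(y)|+|\partial_\eta\psi(y)|\lesssim(\delta+|y|)^{-d-m}\qquad\text{on }\partial\Omega.\tag{3.11}$$
Outside $B_{r_0}$ this is clear, since $|x-y|$ and $|x-y^*|$ are at least $r_0/2$. On the cone $\{|y_d|\le|y|/2\}$ we have
$$|x-y|^2\ge\delta^2-\delta|y|+|y|^2\ge\tfrac14(\delta+|y|)^2,$$
and likewise for $y^*$. So on this cone
$$|\nabla^i\psi(y)|\lesssim(\delta+|y|)^{-d-m-i},\qquad i=0,1,2 .$$
For $y\in\partial\Omega\cap B_{r_0}$, the segment $L_y$ lies in the cone and its points have norm at least $|y|/2$. Moreover $\psi$ is even in $y_d$, so $\partial_d\psi(y',0)=0$. Now (3.8) gives
$$|\partial_\eta\psi(y)|\lesssim|y|(\delta+|y|)^{-d-m-1}+|y|^2(\delta+|y|)^{-d-m-2},$$
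and (3.11) follows.

Inserting (3.9) and (3.11) into (3.10), we conclude that
$$|\nabla^\beta h(x)|\lesssim\int_{\partial\Omega}(\delta+|y|)^{\alpha-d}\,dS\lesssim1+\int_{\mathbb R^{d-1}}(\delta+|y'|)^{\alpha-d}\,dy'\lesssim\delta^{\alpha-1}.$$
The last integral converges because $\alpha<1$. This is (3.7). ∎

**Theorem 3.7 (Schauder estimate).** *Under A1), the operator $\mathcal S\colon X_j\to X_{j+2}$ is bounded for $-1\le j\le k$.*

*Proof.* We may assume $f_\Omega=0$ and $\|f\|_{X_j}\le1$. Let $N$ be the potential of Lemma 3.4, and put $h=\mathcal Sf-N$. By (3.3) and (3.5), $h$ is harmonic with Neumann datum $g=-\boldsymbol\eta\cdot\nabla N$. Lemmas 3.2 and 3.4 give
$$\|h\|_{X_{-1}}+\|N\|_{X_{j+2}}+\|g\|_{X_{j+1}(\partial\Omega)}\lesssim1 .$$
Applying Proposition 3.6 for $m=-1,0,\dots,j+1$ gives $\|h\|_{X_{j+2}}\lesssim1$. ∎

### 3.3. Regular solutions to Beckmann's problem

We can now prove the main theorem, [8, Theorem 3.4]. Assumption A2) is not needed for it.

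**Theorem 3.8 (Existence, uniqueness and regularity).** *Assume A1) and A3) for some $k\in\mathbb N_0$.*

*(i) There is a potential $u\in C^{k+2,\alpha}(\overline\Omega)$ whose gradient $\boldsymbol w=\nabla u$ satisfies (3.2) and*
$$\|\boldsymbol w\|_{C^{k+1,\alpha}(\overline\Omega,\mathbb R^d)}\le C(\Omega,d,k,\alpha)\,\|\rho_\mu-\rho_\nu\|_{C^{k,\alpha}(\overline\Omega)}.$$

*(ii) For every $p\ge2$, this field is the unique minimizer of (3.1) under (3.2) in $W^{1,p}(\Omega,\mathbb R^d)$.*

*Proof.* (i) Put $u=\mathcal Sf$. Theorem 3.7 gives the regularity and the estimate. Since $f_\Omega=0$, compactly supported test functions in (3.3) give $\Delta u=f$. Comparing (3.3) with (3.5) then gives $\boldsymbol\eta\cdot\nabla u=0$.

(ii) Let $\boldsymbol w'\in W^{1,p}(\Omega,\mathbb R^d)$ satisfy (3.2). The difference $\boldsymbol w'-\boldsymbol w$ has zero divergence and zero normal trace, so $\int_\Omega\nabla u\cdot(\boldsymbol w'-\boldsymbol w)\,dx=0$. Hence
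$$J(\boldsymbol w')=J(\boldsymbol w)+J(\boldsymbol w'-\boldsymbol w),$$
which exceeds $J(\boldsymbol w)$ unless $\boldsymbol w'=\boldsymbol w$. ∎

### 3.4. Regularity of the transport field and the transport map

Put $\rho_t=(1-t)\rho_\nu+t\rho_\mu$ and $\boldsymbol\xi(t,\cdot)=\boldsymbol w/\rho_t$, as in [14, 5, 8]. Let $M$ be the larger of the $C^{k,\alpha}$ norms of the two densities.

**Corollary 3.9.** *Under A1)–A3),*
$$\|\boldsymbol\xi\|_{C^{k,\alpha}([0,1]\times\overline\Omega)}\lesssim\kappa^{-1}\|f\|_{C^{k,\alpha}}\,(M/\kappa)^{k+1}\lesssim(M/\kappa)^{k+2}.\tag{3.12}$$
*If $k\ge1$, the flow of $\boldsymbol\xi$ consists of $C^{k,\alpha}$ diffeomorphisms of $\overline\Omega$, and $(\boldsymbol\Phi_1)_*\nu=\mu$.*

*Proof.* The function $\sigma=\rho/\kappa\ge1$ has $C^{k,\alpha}$ norm $\lesssim M/\kappa$. A derivative of $1/\sigma$ of order at most $k$ is a linear combination of products of $\sigma^{-i-1}$ with $i\le k$ derivatives of $\sigma$. Each of these $i+1$ factors has $C^{0,\alpha}$ norm $\lesssim M/\kappa$. Thus $\|1/\sigma\|_{C^{k,\alpha}}\lesssim(M/\kappa)^{k+1}$, and (3.12) follows from Theorem 3.8 and the product rule.

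Since $\partial_t\rho=-f=-\nabla\cdot(\rho\boldsymbol\xi)$, Lemma 2.1 gives the rest. ∎

As $M\ge\kappa$ and $k+2\le2^k+5$, this contains [8, Theorem 3.5].

## 4. Parametric Beckmann Problems

Let $\Theta\subset\mathbb R^q$ be bounded and open with Lipschitz boundary. Constants may now also depend on $\Theta$. For a Banach space $X$, the space $C^{i,\alpha}(\overline\Theta;X)$ consists of the $X$-valued maps whose derivatives up to order $i$ are bounded and $\alpha$-Hölder. Composition with a bounded linear operator preserves this regularity, so Theorem 3.7 applies directly.

**Theorem 4.1.** *Assume A1), and let $\rho_\nu,\rho_\mu\in C^{k,\alpha}(\overline\Theta\times\overline\Omega)$ be probability densities for each $\theta$. Let $u(\theta)=\mathcal Sf(\theta,\cdot)$ and $\boldsymbol w=\nabla_xu$ be the potential and the optimal flux.*

*(i) We have*
$$u\in C^{i,\alpha}\big(\overline\Theta;C^{k-i+1,\alpha}(\overline\Omega)\big)\quad(0\le i\le k),\qquad\boldsymbol w\in C^{k,\alpha}(\overline\Theta\times\overline\Omega,\mathbb R^d),$$
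*with norms $\lesssim\|f\|_{C^{k,\alpha}(\overline\Theta\times\overline\Omega)}$.*

*(ii) If both densities are at least $\kappa>0$, then $\boldsymbol\xi=\boldsymbol w/\rho_t$ lies in $C^{k,\alpha}([0,1]\times\overline\Theta\times\overline\Omega,\mathbb R^d)$ and satisfies (3.12) with the joint norms. If $k\ge1$, then for each $\theta$ its flow is of class $C^{k,\alpha}$ on $\overline\Omega$ and transports $\nu$ to $\mu$.*

*Proof.* Let $i+j=k$. For $|a|\le i$ and $|b|\le j$, the derivative $\nabla_\theta^a\nabla_x^bf$ is bounded and $\alpha$-Hölder in $\theta$, uniformly in $x$. If $|a|<i$, its difference quotients in $\theta$ converge uniformly in $x$, by the mean value theorem. Hence $f\in C^{i,\alpha}(\overline\Theta;C^j(\overline\Omega))$, with norm controlled by the joint norm.

The space $C^j(\overline\Omega)$ embeds in $X_{j-1}$, also for $j=0$, and $\mathcal S\colon X_{j-1}\to X_{j+1}$ is bounded. This proves the assertion on $u$.

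Consequently $\boldsymbol w\in C^{i,\alpha}(\overline\Theta;C^{k-i,\alpha}(\overline\Omega,\mathbb R^d))$ for every $i\le k$. So each mixed derivative of $\boldsymbol w$ of order at most $k$ exists, is bounded, and is $\alpha$-Hölder in either variable uniformly in the other. It is therefore jointly $\alpha$-Hölder, which proves (i). The proof of Corollary 3.9 now gives (ii). ∎

**Remark 4.2.** The choice $i=\lfloor k/2\rfloor$ recovers [8, Theorem 4.5], which gives joint regularity of order $\lfloor k/2\rfloor$ for convex $\Omega$. Part (ii) of that theorem is printed with $f$ in place of the densities. Since $f$ has mean zero, we read its denominator as $\rho_t$ and its bound in terms of $M$.

The joint regularity in Theorem 4.1 cannot be improved, because $f=a(\theta)b(x)$ gives $\boldsymbol w=a(\theta)\nabla\mathcal Sb$.

## 5. Conclusion

The Hölder theory of Beckmann's quadratic problem follows from a bound on the weak solution, the estimate for the Newtonian potential, and Green's formula with one image point. The geometry of the boundary enters the key cancellation only through the elementary inequality (3.8). Since the induction starts at bounded functions, it also gives the estimate from $L^\infty$ to $C^{1,\alpha}$, which yields the full joint regularity in the parametric problem. The argument uses the explicit fundamental solution of the Laplacian, and we make no claim that it simplifies Schauder theory for general elliptic operators.

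## References

[1] R. A. Adams and J. J. F. Fournier, *Sobolev Spaces*, 2nd ed., Academic Press, 2003.

[2] S. Agmon, A. Douglis and L. Nirenberg, *Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions. I*, Comm. Pure Appl. Math. 12 (1959), 623–727.

[3] D. Belomestny, A. Naumov, N. Puchkin and S. Samsonov, *Simultaneous approximation of a smooth function and its derivatives by deep neural networks with piecewise-polynomial activations*, Neural Networks 161 (2023), 242–253.

[4] S. Campanato, *Equazioni ellittiche del II° ordine e spazi $\mathcal L^{(2,\lambda)}$*, Ann. Mat. Pura Appl. 69 (1965), 321–381.

[5] B. Dacorogna and J. Moser, *On a partial differential equation involving the Jacobian determinant*, Ann. Inst. H. Poincaré Anal. Non Linéaire 7 (1990), 1–26.

[6] D. De Silva and O. Savin, *A note on higher regularity boundary Harnack inequality*, Discrete Contin. Dyn. Syst. 35 (2015), 6155–6163.

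[7] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[8] H. Gottschalk and T. J. Riedlinger, *Regularity of solutions to Beckmann's parametric optimal transport*, arXiv:2603.19755, 2026.

[9] N. M. Günter, *Potential Theory and Its Applications to Basic Problems of Mathematical Physics*, Ungar, 1967.

[10] G. H. Hardy and J. E. Littlewood, *Some properties of fractional integrals. II*, Math. Z. 34 (1932), 403–439.

[11] P. Hartman, *Ordinary Differential Equations*, 2nd ed., SIAM, 2002.

[12] O. D. Kellogg, *On the derivatives of harmonic functions on the boundary*, Trans. Amer. Math. Soc. 33 (1931), 486–510.

[13] S. Kichenassamy, *Schauder-type estimates and applications*, in Handbook of Differential Equations: Stationary Partial Differential Equations, vol. 3, Elsevier, 2006, 401–464.

[14] J. Moser, *On the volume elements on a manifold*, Trans. Amer. Math. Soc. 120 (1965), 286–294.

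[15] G. Nardi, *Schauder estimate for solutions of Poisson's equation with Neumann boundary condition*, Enseign. Math. 60 (2014), 421–435.

[16] F. Santambrogio, *Optimal Transport for Applied Mathematicians*, Birkhäuser, 2015.

[17] L. Simon, *Schauder estimates by scaling*, Calc. Var. Partial Differential Equations 5 (1997), 391–407.

[18] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier 15 (1965), 189–257.

[19] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[20] N. S. Trudinger, *A new approach to the Schauder estimates for linear elliptic equations*, Proc. Centre Math. Anal. Austral. Nat. Univ. 14 (1986), 52–59.

[21] S. Vita, *Notes on Schauder estimates by scaling for elliptic PDEs in divergence form*, arXiv:2510.01765, 2025.

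[22] K.-O. Widman, *Inequalities for the Green function and boundary continuity of the gradient of solutions of elliptic differential equations*, Math. Scand. 21 (1967), 17–37.
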